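# When Is VCGen-based Modular Verification of Relational Properties Complete?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relational contract specifies several procedure calls at once. Blatter, Kosmatov, Prevosto and Le Gall showed that a verification condition generator (VCGen) can soundly prove and reuse such contracts, for partial correctness of programs whose procedures all have bodies. We extend their theorem to termination and co-termination, and to recursive programs that call a library known only through relational contracts. We then determine when the extended VCGen is complete. Annotations are arbitrary predicates and functions, and a property is valid if it holds for every library, possibly partial or nondeterministic, that meets the contracts. Let library contracts link at most $k$ calls, let the contracts of a proof link at most $a$ calls, and let ghost values come from a set $G$ that is either finite or at least as large as the set of memory states. The VCGen is complete if and only if $k=1$, or $a=\infty$, or $a\ge k$ and $G$ is of the second kind. With finite $a$ and $G$, it cannot prove that a matrix supplied by a deterministic library has the same sum by rows and by columns.

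## 1 Introduction

In a modular proof, a caller sees a procedure only through its contract. Many useful contracts are *relational* [5]: determinism and monotonicity compare two calls, and transitivity compares three. For a comparator or a hash function supplied by a library, such contracts may be all that a client is allowed to assume.

Blatter, Kosmatov, Prevosto and Le Gall [6, 7] verify relational properties by running a VCGen on each program with its own memory state. The generated formulas keep track of the calls made, so that relational contracts can be applied to them. Their main theorem [7, Th. 4] states that this method is sound for partial correctness. They leave coupling invariants for loops, termination and co-termination to future work.

*Motivation.* Soundness does not tell the user whether a failed proof can be repaired by better annotations. If all bodies are known, the classical answer is to describe each procedure exactly [10, 15]. A library known only through relational contracts has no such description. The question is then whether every consequence of its contracts can be proved.

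```
// command acc
arg := i × q + j; call(y_f); sum := sum + res; arg := 0; res := 0

// body of y_row                      // body of y_col
if i < p then {                       if j < q then {
  acc;                                  acc;
  if j+1 < q then { j := j+1 }          if i+1 < p then { i := i+1 }
  else { j := 0; i := i+1 };            else { i := 0; j := j+1 };
  call(y_row)                           call(y_col)
} else { skip }                       } else { skip }
```

**Fig. 1.** Summing a $p\times q$ matrix by rows and by columns.

**Example 1 (loop interchange).** In Fig. 1, the library procedure $y_f$ has two contracts. A call that returns changes only `res`, and two returning calls with the same `arg` give the same `res`. Run $y_{row}$ and $y_{col}$ from equal states with $p,q>0$ and $\mathtt{sum}=i=j=0$. If both return, they agree on `sum`, because each queries every cell once. We will see that no finite set of relational contracts lets the VCGen prove this, even with finite ghost state. Binary contracts suffice once ghost values can store a history. ∎

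*Approach.* We keep separate memory states and tracked calls, and make three additions. Divergence becomes an outcome that contracts can mention. A call may compute a ghost value, which does not affect execution. Finally, the induction rule may advance the linked calls at different speeds and may use a variant. As in [7], assertions are predicates on states. We do not restrict their language, so completeness is relative to their expressibility and to the validity of the generated formulas. Unlike those of [7], our proofs are not mechanized.

*Contributions.* We obtain:

- a sound VCGen for relational properties that may involve termination, with each condition linear in the code it links (Theorem 1);
- completeness in three cases: unary library contracts, contracts of unbounded arity, and contracts of the library's arity with ghost values as large as a memory state (Theorem 2);
- incompleteness when the arity is below that of the library, or when arity and ghost domain are both finite and the library has binary contracts (Theorems 3 and 4), which yields the classification in the abstract (Theorem 6);
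- a family of monotonicity properties, of programs with $O(\log n)$ bits of state, for which this VCGen needs $a(\log|G|+\log n)\ge n^{1/3-o(1)}$ (Theorem 5).

*Outline.* Sections 2 and 3 define the language and its relational properties. Section 4 gives the VCGen. Section 5 proves soundness and completeness, and Section 6 proves the lower bounds and the classification. Section 7 discusses earlier work, and Section 8 concludes.

## 2 Syntax and Semantics of the Language

### 2.1 States, Commands, and Behaviors

We use the language of [7]. The set $\Sigma$ of *memory states* consists of the functions $\sigma:\mathbb N\to\mathbb N$. Location $x_i$ has value $\sigma(i)$, and $\sigma[i/v]$ denotes an update. In examples we give locations readable names. Arithmetic expressions $E$, which may use dereference and address-of, and Boolean expressions $B$ denote total functions of the state. Commands are

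$$c::=\mathbf{skip}\mid x_i:=E\mid *x_i:=E\mid c;c\mid \mathbf{if}\ B\ \mathbf{then}\ c\ \mathbf{else}\ c\mid \mathbf{call}(y).$$

The countable set of procedure names is divided into *defined* names and *library* names. A procedure environment $\psi$ gives a body $\psi(y)$ to each defined name.

Assertions execute as **skip**, and we treat them as such. We read a loop with guard $B$ and body $c$ as a call to a fresh defined name $y$, whose body is $\mathbf{if}\ B\ \mathbf{then}\ \{c;\mathbf{call}(y)\}\ \mathbf{else}\ \mathbf{skip}$. Contracts on such names play the role of coupling invariants.

An *outcome* $o$ is a state or the symbol $\bot$, which denotes divergence. A *behavior* is a triple $(y,\sigma,o)$. It is *returning* if $o\ne\bot$ and *diverging* otherwise. It is a defined or a library behavior according to its name.

Lists are finite and may have repetitions. We write $s\subseteq X$ when every entry of the list $s$ occurs in the set or list $X$. A *library list* is a list, possibly empty, in which all names are library names.

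### 2.2 Operational Semantics

**Definition 1 (Paths).** For a list $u$ of behaviors, the relation $c:\sigma\xrightarrow{u}o$ is given by the following rules.

- For **skip** and assignments, $u=[\,]$ and $o$ is the usual resulting state.
- For $\mathbf{call}(y)$, the outcome $o$ is arbitrary and $u=[(y,\sigma,o)]$.
- A conditional has the paths of the branch selected by $\sigma$.
- If $c_0:\sigma\xrightarrow{u}\bot$, then $c_0;c_1:\sigma\xrightarrow{u}\bot$. If $c_0:\sigma\xrightarrow{u}\sigma'\in\Sigma$ and $c_1:\sigma'\xrightarrow{v}o$, then $c_0;c_1:\sigma\xrightarrow{uv}o$.

If $o\neq\bot$, all entries of $u$ return. If $o=\bot$, the last entry diverges and all the others return.

**Definition 2 (Call trees).** A *library* is a set $\lambda$ of library behaviors. A *call tree over* $\lambda$ is an ordered tree labeled by behaviors such that:

1. every library node is a leaf with label in $\lambda$;
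2. if a defined node $(y,\sigma,o)$ has the list $u$ of children, then $\psi(y):\sigma\xrightarrow{u}o$;
3. the subtree of every returning node is finite.

Let $[\![\lambda]\!]$ be the set of root labels of these trees. A command $c$ *has outcome $o$ from $\sigma$ under $\lambda$* if $c:\sigma\xrightarrow{u}o$ for some $u\subseteq[\![\lambda]\!]$.

Without library names, this is the big-step semantics of [7], together with the usual coinductive definition of divergence [20]. The library behaviors in $[\![\lambda]\!]$ are exactly those of $\lambda$. Joining trees under a new root gives

$$\psi(y):\sigma\xrightarrow{u}o\ \text{ and }\ u\subseteq[\![\lambda]\!]\quad\Longrightarrow\quad(y,\sigma,o)\in[\![\lambda]\!].\tag{1}$$

## 3 Relational Correctness with Libraries

**Definition 3 (Library specification).** A *library specification* is a predicate $H$ on library lists that holds of $[\,]$. It has *arity at most $k$* if it holds of every list longer than $k$. A library $\lambda$ is *admissible* if $H(t)$ holds for every $t\subseteq\lambda$.

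A relational contract in the sense of [7] defines $H$ on lists with given names: if all entries return and the precondition holds, then the postcondition holds.

**Definition 4 (Modular validity).** A *problem* consists of $\psi$, $H$, commands $c_1,\dots,c_n$, a precondition $P(\bar\sigma)$ and a postcondition $Q(\bar\sigma,\bar o)$. It is *valid* if $Q(\bar\sigma,\bar o)$ holds whenever $\lambda$ is admissible, $P(\bar\sigma)$ holds, and each $c_i$ has outcome $o_i$ from $\sigma_i$ under $\lambda$.

The relational Hoare triples of [7] are the problems without library names in which $Q$ is true as soon as some $o_i=\bot$. For total correctness, $Q$ requires $o_i\ne\bot$. For co-termination, it requires $o_1=\bot\Leftrightarrow o_2=\bot$. The specification $H$ can make assumptions of the same kinds.

## 4 Verification Condition Generator

### 4.1 Ghost Values and Path Formulas

A *ghost domain* is a nonempty set $G$. It is *full* if $|G|\ge|\Sigma|$. For instance, $G=\Sigma$ is full. The case $|G|=1$ amounts to having no ghost state.

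A *record* $e=(y,\sigma,o,g)$ is a behavior together with a word $g$ over $G$, called its *ghost*. The word is empty for a library behavior. It has one letter for a returning defined behavior. For a diverging defined behavior it is nonempty and possibly infinite. Notions defined for behaviors apply to records by ignoring ghosts.

For a list $u$ of records, let $u^\circ$ be $u$ with the ghosts of diverging entries erased. Let $\mathrm{tail}(u)$ be the ghost of the last entry if there is one and it diverges, and the empty word otherwise.

**Definition 5 (Unfolding).** A *ghost function* $\gamma$ maps triples $(y,\sigma,u^\circ)$ to $G$. A defined record $e=(y,\sigma,o,g)$ *unfolds to* $u$, written $e\triangleright u$, if

$$\psi(y):\sigma\xrightarrow{u}o\qquad\text{and}\qquad g=\gamma(y,\sigma,u^\circ)\cdot\mathrm{tail}(u).$$

A library record unfolds to $[\,]$ only.

**Lemma 1.** *For every $\gamma$, every call tree can be decorated with ghosts so that each node unfolds to the list of its children.*

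*Proof.* Decorate the returning nodes by induction on their finite subtrees. The diverging nodes, if any, form a branch $v_0,v_1,\dots$ from the root, which is infinite or ends in a library node. At a defined node $v_j$, the value $g_j$ of $\gamma$ is now determined, because it uses only the ghosts of returning children. Give $v_j$ the word $g_jg_{j+1}\cdots$. ∎

**Definition 6 (Function $\mathcal T_c$).** The formula $\mathcal T_c[\![c]\!](\sigma,u,o,u')$, where $u,u'$ are lists of records, is defined as follows. Omitted arguments are $(\sigma,u,o,u')$.

$$
\begin{aligned}
\mathcal T_c[\![\mathbf{skip}]\!]&\triangleq o=\sigma\wedge u'=u\\
\mathcal T_c[\![x_i:=E]\!]&\triangleq o=\sigma[i/E(\sigma)]\wedge u'=u\\
\mathcal T_c[\![*x_i:=E]\!]&\triangleq o=\sigma[\sigma(i)/E(\sigma)]\wedge u'=u\\
\mathcal T_c[\![\mathbf{call}(y)]\!]&\triangleq\exists g.\ u'=u\cdot[(y,\sigma,o,g)]\\
\mathcal T_c[\![\mathbf{if}\ B\ \mathbf{then}\ c_0\ \mathbf{else}\ c_1]\!]&\triangleq(B(\sigma)\Rightarrow\mathcal T_c[\![c_0]\!])\wedge(\neg B(\sigma)\Rightarrow\mathcal T_c[\![c_1]\!])\\
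\mathcal T_c[\![c_0;c_1]\!]&\triangleq\exists o'',u''.\ \mathcal T_c[\![c_0]\!](\sigma,u,o'',u'')\\
&\qquad\wedge(o''=\bot\Rightarrow o=\bot\wedge u'=u'')\\
&\qquad\wedge(o''\ne\bot\Rightarrow\mathcal T_c[\![c_1]\!](o'',u'',o,u'))
\end{aligned}
$$

**Lemma 2.** *This formula has size $O(|c|)$. It holds exactly when $u'=uv$ for some $v$ with $c:\sigma\xrightarrow{v}o$.*

*Proof.* Use structural induction on $c$. Each clause restates a rule of Definition 1. As in [7, 14], each subcommand is translated once. ∎

### 4.2 Relational Verification Conditions

**Definition 7 (Annotation).** An *annotation over $G$* consists of:

- a ghost function $\gamma$;
- a predicate $R$ on lists of records, the *contract*, which agrees with $H$ on library lists;
- a function $\rho$ from lists of records to ordinals, the *variant*.

It has *arity at most $a$* if $R$ holds of every non-library list longer than $a$. The value $a=\infty$ imposes no restriction.

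The predicate $R$ gathers the contracts of all sequences of names, so a finite contract environment has finite arity. An annotation may depend on $H$, but it has no access to the actual library $\lambda$.

**Definition 8 (Usable lists).** Let $s=(e_1,\dots,e_n)$ and $e_i\triangleright u_i$ for each $i$. A list $s'\subseteq s\,u_1\cdots u_n$ is *usable* if one of the following holds.

- **(U1)** It is a library list.
- **(U2)** $\rho(s')<\rho(s)$.
- **(U3)** $\rho(s')=\rho(s)$, and there is a nonempty set $V$ of returning defined records of $s$ with this property: every returning defined entry of $s'$ occurs in $s$ and lies outside $V$, or occurs in some $u_i$ with $e_i\in V$.

In (U3), the calls in $V$ advance while the others may wait.

**Definition 9 (Conditions $\mathcal T_f$ and $\mathcal T_m$).** The *procedure condition* $\mathcal T_f$ requires, for every non-library list $s=(e_1,\dots,e_n)$ and all $u_1,\dots,u_n$,

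$$\bigwedge_i e_i\triangleright u_i\ \wedge\ \big(\forall s'\text{ usable}.\ R(s')\big)\ \Rightarrow\ R(s).$$

The *main condition* $\mathcal T_m$ is the universal closure of

$$P(\bar\sigma)\wedge\bigwedge_i\mathcal T_c[\![c_i]\!](\sigma_i,[\,],o_i,u_i)\wedge\big(\forall s'\subseteq u_1\cdots u_n.\ R(s')\big)\ \Rightarrow\ Q(\bar\sigma,\bar o).$$

An annotation *proves* the problem if both conditions hold.

For fixed names $y_1,\dots,y_n$, unfolding is expressed by $\mathcal T_c$, and usability by a quantified formula of size $O(n)$ over lists. Counting $\gamma,R,\rho,P,Q$ as symbols, each condition is thus linear in $n$ plus the total size of the $n$ commands involved. Sequences of names with a trivial contract need no condition.

**Example 2 (co-termination).** For $i=1,2$, let $y_i$ name the loop with guard $x_3>0$ and body $\mathbf{call}(f_i)$. Let $H$ state that the library procedures $f_1,f_2$ have equal outcomes, possibly $\bot$, from equal states. Let $R$ state the same of $y_1,y_2$, and take $|G|=1$ and $\rho=0$.

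To check $\mathcal T_f$, take records of $y_1,y_2$ with equal initial states. We may assume that the guard is true and that at least one record returns. By (U1), the two library calls have the same outcome, which is then a state. The pair of recursive calls is usable by (U3), with $V$ the set of returning records of the original pair. Its contract gives $o_1=o_2$. One co-termination contract has thus been used to prove another. ∎

## 5 Modular Verification of Relational Properties

### 5.1 Soundness

The following lemma gives soundness, and will also give two of the lower bounds. A *weight* $w$ assigns natural numbers to the records under consideration, and is zero on library records and diverging records. We write $\mu(s)$ for the sum of the weights of the distinct entries of $s$.

**Lemma 3 (Local soundness).** *Let an annotation of arity at most $a$ satisfy $\mathcal T_f$. Let $\mathcal F$ be a family of sets of records and $w$ a weight such that:*

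*(a) the library records of each $X\in\mathcal F$ form an admissible library;*

*(b) for every $X\in\mathcal F$ and every finite $S\subseteq X$ with $|S|\le a$, there are $X'\in\mathcal F$ containing $S$ and lists $u(e)\subseteq X'$, for $e\in S$, such that $e\triangleright u(e)$, and $\mu(u(e))<w(e)$ whenever $e$ is returning and defined.*

*Then $R(s)$ holds whenever $s\subseteq X\in\mathcal F$.*

*Proof.* Otherwise, choose a counterexample $s$ for which $(\rho(s),\mu(s))$ is lexicographically least, over all $X\in\mathcal F$. By (a), it is not a library list, so its length is at most $a$. Apply (b) to its entries. Then $\mathcal T_f$ yields a usable $s'\subseteq X'$ with $\neg R(s')$.

Case (U1) contradicts (a), and (U2) contradicts minimality. In case (U3) the variants are equal and

$$\mu(s')\le\mu(s)-\sum_{e\in V}\big(w(e)-\mu(u(e))\big)<\mu(s),\tag{2}$$

which also contradicts minimality. ∎

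**Theorem 1 (Soundness).** *A problem proved by an annotation is valid.*

*Proof.* Fix an admissible $\lambda$, and let $W$ be the set of roots of decorated call trees over $\lambda$. For each $e\in W$, choose such a tree with root $e$, and let $u(e)$ list the children of the root. If $e$ returns, choose the tree with as few defined nodes as possible, and let $w(e)$ be their number. Otherwise put $w(e)=0$.

Subtrees of decorated trees are decorated trees, so $\mathcal F=\{W\}$ satisfies the assumptions of Lemma 3. Hence $R$ holds of all lists over $W$.

Suppose that $P(\bar\sigma)$ holds and each $c_i$ has outcome $o_i$ from $\sigma_i$ under $\lambda$. By Lemma 1, the corresponding paths can be given ghosts so that $u_i\subseteq W$. Lemma 2 and $\mathcal T_m$ give $Q(\bar\sigma,\bar o)$. ∎

*Remark 1.* For loop-free code, the hypotheses of [7, Th. 4], with the tracked-call predicate read as an uninterpreted relation, imply $\mathcal T_f$ and $\mathcal T_m$. Keep the same contracts, let them be true of lists with a diverging entry, and take $|G|=1$ and $\rho=0$. Interpret the tracked calls as the entries of $u_1\cdots u_n$. The contracts may be assumed for these calls; in $\mathcal T_f$ this is (U3) with $V$ the set of all entries of $s$. Along each path, the auxiliary conditions of [7] supply the assertions and callee preconditions, and the unary contracts supply the callee postconditions. The main condition of [7] then gives the conclusion.

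With loops, the VCGen of [7] is incomplete even without a library. For a loop with guard **false**, it cannot prove that equal initial states give equal final states: the invariant must hold of every state, so the generated formula leaves the final state unconstrained.

### 5.2 Completeness

An annotation is *universal* for $(\psi,H)$ if it proves every valid problem with this environment and specification. With such an annotation, the bodies in $\psi$ are verified once, and every valid property follows from their contracts.

**Theorem 2 (Completeness).** *For every $\psi$ and $H$, there is a universal annotation:*

1. *of arity at most $k$, over any full $G$, with $\rho$ valued in $\mathbb N$, if $H$ has arity at most $k$ and $1\le k<\infty$;*
2. *of unrestricted arity, over any $G$;*
3. *of arity at most $1$, over any $G$, if $H$ has arity at most $1$.*

*Proof.* Call a list *feasible* if it is contained in $[\![\lambda]\!]$ for some admissible $\lambda$. In each case we establish two facts.

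- **(A)** If a non-library list $s$ violates $R$ and its entries unfold to $u_1,\dots,u_n$, then some usable list violates $R$.
- **(B)** If $R(s')$ holds for every $s'\subseteq u$, then $u$ is feasible.

Fact (A) is $\mathcal T_f$. Fact (B), applied to $u=u_1\cdots u_n$, shows that the outcomes in $\mathcal T_m$ occur under one admissible library. Thus $\mathcal T_m$ holds for every valid problem.

**Case 1.** The ghost of a call will encode the calls below it. The set $D$ of lists of the form $u^\circ$ has cardinality at most $|G|$, so there is an injection $\langle\cdot,\cdot\rangle:\mathbb N\times D\to G$. Let the *height* of $\langle h,v\rangle$ be $h$, and that of any other element of $G$ be $0$. Put

$$\gamma(y,\sigma,v)=\langle h+1,v\rangle,$$

where $h$ is the greatest height of a ghost letter in $v$, or $0$ if there is none.

A record now unfolds to at most one list $u$. Indeed, for a defined record, the first letter of its ghost determines $u^\circ$, and the remaining letters determine the only ghost that may have been erased. We call the entries of $u$ the *children* of the record. A record that does not unfold is *stuck*. The *descendants* of a record include the record itself. The children of a returning record return, and the defined ones have smaller height. Hence its tree of descendants is finite.

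A *defect* is a list consisting of one stuck record, or a library list violating $H$. Its length lies between $1$ and $k$. Let $d(s,e)$ be the least number of child steps from an entry of $s$ to $e$. We say that $s$ *reaches* $t=(t_1,\dots,t_m)$ if every $d(s,t_j)$ is finite.

For a non-library list $s$ of length at most $k$, let $R(s)$ say that $s$ reaches no defect. If it reaches one, put

$$\rho(s)=\min\Big\{\sum_j d(s,t_j)\ :\ t\text{ is a defect reached by }s\Big\}.$$

Longer non-library lists satisfy $R$, and $\rho$ is $0$ wherever it has not been defined. We use the following observation.

> $(*)$ If $(t_1,\dots,t_m)$ is a defect and each $t_j$ descends from $e'_j$, then $(e'_1,\dots,e'_m)$ violates $R$.

For a non-library list this is the definition of $R$. A library list of ancestors equals the defect itself, and so violates $H$.

For (A), let the defect $t$ attain $\rho(s)$. If $\rho(s)=0$, then $t\subseteq s$. No entry of $s$ is stuck, so $t$ is a library list, and it is usable by (U1).

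If $\rho(s)>0$, put $e'_j=t_j$ when $t_j$ occurs in $s$. Otherwise let $e'_j$ be the second record on a shortest chain from $s$ to $t_j$. By uniqueness of unfolding, $s'=(e'_1,\dots,e'_m)$ is contained in $s\,u_1\cdots u_n$. It violates $R$ by $(*)$. Every positive distance to an entry of $t$ has decreased, and the zero distances are unchanged. So $s'$ is a library list or $\rho(s')<\rho(s)$, and it is usable.

For (B), observation $(*)$ shows that $u$ reaches no defect. Thus no descendant of an entry of $u$ is stuck, and the set $\lambda$ of library descendants is admissible. The trees of descendants are call trees over $\lambda$, so $u$ is feasible.

**Case 2.** Take $\gamma$ constant, and let $R$ and $\rho$ ignore ghosts. For a non-library list $s$, let $R(s)$ say that $s$ is feasible. Fact (B) follows from $R(u)$ if $u$ is not a library list. If it is one, its entries form an admissible library.

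Let $\mathcal B$ be the set of infeasible lists of behaviors whose library entries form an admissible library. Each such list has a defined entry. A *step* $s\to s'$ replaces each selected entry $(y,\sigma,o)$ by some list $u$ with $\psi(y):\sigma\xrightarrow{u}o$. If $s$ has returning defined entries, we select exactly these and speak of a *return step*. Otherwise we select all defined entries and speak of a *divergence step*. By (1), a step from an infeasible list gives an infeasible list.

We claim that no chain $s_0\to s_1\to\cdots$ in $\mathcal B$ has infinitely many divergence steps. Suppose one does. Library entries are never removed, so their union $\lambda$ is an increasing union of admissible libraries. It is admissible because $H$ concerns finite lists.

The replacements build a tree below each entry of $s_0$. Every defined node is expanded at the latest in the next divergence step. When a divergence step begins, no returning defined node is waiting. Hence every returning node already created has a completed, finite subtree. These trees are therefore call trees over $\lambda$, and $s_0$ is feasible. This contradiction proves the claim.

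Write $s\sqsupset s'$ if a finite chain in $\mathcal B$, with at least one divergence step, leads from $s$ to $s'$. By the claim, there is no infinite descending chain for $\sqsupset$. Define

$$\rho(s)=\sup\{\rho(s')+1:s\sqsupset s'\}$$

on $\mathcal B$, and $\rho=0$ elsewhere. Within $\mathcal B$, a divergence step decreases $\rho$. A return step $s\to s'$ does not increase it, since $s'\sqsupset s''$ implies $s\sqsupset s''$.

For (A), make a step $s\to s'$ using the given $u_i$. If the library entries of $s'$ are not admissible, some library list over them violates $R$, and (U1) applies. Otherwise $s$ and $s'$ both lie in $\mathcal B$, so $s'$ violates $R$. It is usable by (U2), or by (U3) with $V$ the set of selected entries.

**Case 3.** There is a greatest admissible library, $\lambda^*=\{b:H([b])\}$. Take $\gamma$ constant and ignore ghosts. Let $R([e])$ say that $e\in[\![\lambda^*]\!]$, and let $R$ hold of all other lists. Fact (B) is immediate.

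Let $Z$ be the set of diverging defined behaviors outside $[\![\lambda^*]\!]$. For $b=(y,\sigma,\bot)$ and $b'$ in $Z$, write $b\sqsupset b'$ if $\psi(y):\sigma\xrightarrow{v\cdot[b']}\bot$ for some $v\subseteq[\![\lambda^*]\!]$. An infinite descending chain would give a call tree over $\lambda^*$ for its first element, so there is none. Let $\rho([b])$ be the rank of $b$ plus one for $b\in Z$, and let $\rho=0$ elsewhere.

For (A), let $e\notin[\![\lambda^*]\!]$ be defined and $e\triangleright u$. By (1), $u$ has a first entry $e'$ outside $[\![\lambda^*]\!]$, and $[e']$ violates $R$. If $e'$ is a library record, use (U1). Otherwise, if $e$ returns, so does $e'$, and (U3) applies. If $e$ diverges, then $e'$ returns or $e\sqsupset e'$, and (U2) applies. ∎

*Remark 2.* An admissible library need not provide an outcome for every name and state. Call it *serial* if it does. When $H$ holds of all lists with a diverging entry, as in [7], restricting to serial libraries does not change validity, since we can add all diverging behaviors to a library. For other $H$, the restriction can make more problems valid.

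To cover these problems, change $\mathcal T_m$ to assume $R$ on all lists over a universally quantified set $X\supseteq u_1\cdots u_n$ whose library records form a serial library. For serial libraries, the proof of Theorem 1 applies with $X=W$. Case 1 of Theorem 2 applies with $X$ in place of $u$, since the library it constructs is then serial.

## 6 Limits of Modular Verification

The bounds below allow arbitrary contracts, variants and ghost functions. All the problems used concern partial correctness.

### 6.1 Arity and Ghost State

**Theorem 3 (Arity).** *For every $k\ge2$, there is a valid problem with a library specification of arity at most $k$ that no annotation of arity at most $k-1$ proves, over any $G$.*

*Proof.* Let $H$ say that a returning call to $y_f$ changes only `res` and sets it to $0$ or $1$. Let it also say that no $k$ returning calls with pairwise distinct values of `arg` all give $1$. Let $y$ have the body

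```
if arg < k then { call(y_f); sum := sum + res; arg := arg + 1; call(y) }
else { skip }
```

The problem states that if $\mathbf{call}(y)$ returns from the all-zero state, then $\mathtt{sum}<k$. It is valid.

Suppose an annotation of arity at most $k-1$ proves it. Decorate the call tree obtained with the inadmissible library that always answers $1$. Its nodes have distinct labels, and its root $e$ ends with $\mathtt{sum}=k$.

Let $\mathcal F$ consist of the sets of its records that contain at most $k-1$ library records. Weigh a record by the number of defined nodes in its subtree. Assumption (a) of Lemma 3 holds. For (b), let $X'$ be $S$ together with the children of its members. Each member of $S$ contributes at most one library record, so $X'\in\mathcal F$.

Hence $R$ holds of all lists over $\{e\}$, and $\mathcal T_m$ gives $k<k$. ∎

For the next bound we use Gallai's theorem [16, Ch. 2]: *for every finite $F\subseteq\mathbb N^r$ and every coloring of $\mathbb N^r$ with finitely many colors, there are $v\in\mathbb N^r$ and an integer $d\ge1$ such that $v+dF$ has a single color.*

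**Theorem 4 (Ghost state).** *No annotation of finite arity over a finite ghost domain proves the problem of Example 1.*

*Proof.* Suppose one does, with arity at most $a$, where $a\ge1$. Let $\sigma_0$ have $p=2a+1$, $q=2a$, and all other locations zero. Rows and columns are numbered from $0$.

*Making the ghosts constant.* A matrix $A\in\mathbb N^{p\times q}$ defines a library that answers $A_{ij}$ on the argument $iq+j$. Decorate the resulting call trees of $y_{row}$ and $y_{col}$ from $\sigma_0$. Each tree has one defined node and one library node per cell, and one final defined node whose guard is false.

Color $A$ by the list of the $2(pq+1)$ ghost letters in these trees. By Gallai's theorem, there are $A^0$ and $d\ge1$ such that all matrices $A^0+d\alpha$, with $\alpha\in\{0,1\}^{p\times q}$, have the same color. For these matrices, the ghost of a node depends only on its position. Let $T$ be the sum of the entries of $A^0$.

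*Records of one row or column.* Run $y_{row}$ on $A^0+d\alpha$, where $\alpha$ has exactly one $1$ in each row. The final value of `sum` is $T+dp$. Its value on entering row $i$ is the sum of the earlier rows of $A^0$, plus $di$. Both `arg` and `res` are zero between cells.

Consequently, the records of the cells in row $i$ depend only on the position $(i,j)$ of the $1$ in that row. Call this set of records $\mathrm{Row}(i,j)$. Its first defined record does not depend on $j$. The final record $e_{row}$ of the run does not depend on $\alpha$.

Likewise, run $y_{col}$ on $A^0+d\alpha$, where $\alpha$ has exactly one $1$ in each column. The final sum is $T+dq$. We obtain a final record $e_{col}$ and sets $\mathrm{Col}(i,j)$, which consist of the records of column $j$ when its $1$ is in row $i$.

*A locally consistent family.* A *matching* is a set of cells no two of which share a row or a column. Let $\mathcal F$ consist of the sets

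$$X_M=\{e_{row},e_{col}\}\cup\bigcup_{(i,j)\in M}\big(\mathrm{Row}(i,j)\cup\mathrm{Col}(i,j)\big),$$

where $M$ is a matching. Weigh a record by the number of defined nodes in its subtree. This number is determined by its name and its counters.

A library record in $X_M$ that queries the cell $(i,j)$ answers $A^0_{ij}+d$ if $(i,j)\in M$, and $A^0_{ij}$ otherwise. Thus (a) of Lemma 3 holds.

For (b), let $S\subseteq X_M$ have at most $a$ elements. Then $S\subseteq X_{M_0}$ for some $M_0\subseteq M$ of size at most $a$. A child of a record in $\mathrm{Row}(i,j)$ lies in the same set, or is $e_{row}$, or is the first defined record of row $i+1$. In the last case, it lies in $X_{M'}$ for every matching $M'$ covering row $i+1$. The same holds for columns.

It therefore suffices to extend $M_0$ to cover at most $a$ further rows and columns. We add one cell at a time. Before each addition, the matching has at most $2a-1$ cells, so a free row and a free column exist. This proves (b).

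The roots of both runs lie in $X_{\{(0,0)\}}$. By Lemma 3, all lists over them satisfy $R$. Condition $\mathcal T_m$ now gives $T+dp=T+dq$, which is false. ∎

### 6.2 A Quantitative Bound

We now allow the arity and the ghost domain to grow with the program.

Let $F:\{0,1\}^N\to\{0,1\}$ be monotone and computed by a deterministic branching program with $K$ nodes. This is an acyclic graph with a start node, an accepting sink and a rejecting sink, in which each other node reads one input bit to select its successor.

We define a problem $\Pi_F$ with library procedures $y_1,y_2$. Each satisfies the contracts of Example 1 and, when it returns, answers $0$ or $1$. Moreover, on equal arguments, an answer of $y_1$ is at most an answer of $y_2$.

For $i=1,2$, a defined procedure $z_i$ keeps the current node in one location. At a sink it does nothing. Elsewhere, it queries $y_i$ for the required bit, moves to the successor, clears `arg` and `res`, and calls itself. Its body is a case distinction with $O(K)$ instructions. Both procedures begin at the start node, with all other locations zero. The postcondition says that if both return and $z_1$ accepts, then $z_2$ accepts.

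This problem is valid. Complete the answers of $y_1$ with zeros to an input $x$, and those of $y_2$ with ones to an input $x'$. Then $x\le x'$, so $F(x)\le F(x')$.

Let $\mathrm{Odd}_n$ test whether all connected components of a bipartite graph, given by an $n\times n$ matrix, have even size. This function is monotone and computable in logarithmic space. Cavalar et al. [8, Th. 2 and Sect. 3.3] show that it needs monotone circuits of size $2^{n^{1/3-o(1)}}$.

**Theorem 5 (Arity versus ghost bits).** *If an annotation of arity at most $a$, where $2\le a<\infty$, proves $\Pi_F$ over a finite $G$, then $F$ has a monotone circuit of size $O((9K|G|)^{3a})$. In particular, for $\mathrm{Odd}_n$ with a branching program of polynomial size,*

$$a\,(\log|G|+\log n)\ge n^{1/3-o(1)}.$$

*Proof.* Let $W_i(x)$ be the set of records in the decorated call tree of $z_i$ when $y_i$ answers according to $x$. Labels within one tree are distinct. Let $W$ be the union of all these sets. Each side contributes at most $2K|G|$ defined records and $2K$ library records, so $L=|W|+1\le9K|G|$. Weigh a defined record by one plus the length of the longest path from its node to a sink.

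For a list $s\subseteq W$, let $A_s$ be the set of inputs $x$ such that $W_1(x)$ contains all entries of $s$ named $y_1$ or $z_1$. Define $B_s$ in the same way from the second side. For every $s\subseteq W$ violating $R$, we build a monotone circuit $C_s$ that is $1$ on $A_s$ and $0$ on $B_s$.

If $A_s$ or $B_s$ is empty, use a constant. Suppose both are nonempty. If $s$ is a library list, it can violate only the contract comparing $y_1$ and $y_2$. Thus $y_1$ answers $1$ and $y_2$ answers $0$ at some index $\ell$, and we take $C_s=x_\ell$.

For non-library lists, use induction on $(\rho(s),\mu(s))$. Each $x\in A_s$ determines a tuple $\alpha(x)$ of children lists for the entries on the first side. Each $x'\in B_s$ determines a tuple $\beta(x')$ for the second side. For every pair $(\alpha,\beta)$ of tuples that occur, $\mathcal T_f$ lets us choose a usable list $s_{\alpha\beta}$ violating $R$. It is a library list, or is smaller than $s$ by (U2) or (2). Put

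$$C_s=\bigvee_\alpha\bigwedge_\beta C_{s_{\alpha\beta}}.$$

If $x\in A_s$, then $x\in A_{s_{\alpha(x)\beta}}$ for every $\beta$, so $C_s(x)=1$. If $x'\in B_s$, then $x'\in B_{s_{\alpha\beta(x')}}$ for every $\alpha$, so $C_s(x')=0$.

Finally, let $e$ range over the roots of accepting runs of $z_1$, and $e'$ over the roots of rejecting runs of $z_2$. By $\mathcal T_m$, some list $s_{ee'}\subseteq\{e,e'\}$ violates $R$. By the same argument, $\bigvee_e\bigwedge_{e'}C_{s_{ee'}}$ computes $F$.

A violating list has length at most $a$, so there are at most $L^a$ of them. A record has at most two children, so each list has at most $L^{2a}$ pairs $(\alpha,\beta)$. Sharing subcircuits gives $O(L^{3a})$ binary gates. A logarithmic-space algorithm gives $K=n^{O(1)}$, and the last claim follows by taking logarithms. ∎

### 6.3 Classification

We can now state the main result.

**Theorem 6 (Soundness and completeness of the relational VCGen).** *Let $1\le k<\infty$ and $1\le a\le\infty$, and let the ghost domain $G$ be finite or full. The following are equivalent.*

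1. *For every problem whose library specification has arity at most $k$, the problem is valid if and only if some annotation over $G$ of arity at most $a$ proves it.*
2. *$k=1$, or $a=\infty$, or both $a\ge k$ and $G$ is full.*

*When they hold, the annotation can be chosen to depend only on $\psi$ and $H$.*

*Proof.* Theorems 1 and 2 show that the second statement implies the first, with a universal annotation. If the second statement fails, then $k\ge2$, $a$ is finite, and either $a<k$ or $G$ is finite. Theorem 3 or Theorem 4, respectively, gives a valid problem with no such proof. ∎

If states are restricted to those with finitely many nonzero locations, all the proofs are unchanged. The set of states is then countable, so the classification covers every ghost domain, and $G=\mathbb N$ is full.

## 7 Related Work

*Relational Property Verification.* The language, the separate memory states and the tracking of calls come from Blatter et al. [6, 7]. Other approaches include relational Hoare logics [5, 24], self-composition [4] and product programs [3], with versions for procedures and recursion [9, 13]. Mutual summaries and relative termination conditions [17] allow procedures to be compared modularly, and constraint-based methods handle co-termination [25]. Rule (U3) is an induction on derivations, related to those used for Horn clauses in [21, 26].

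*Completeness.* Without unknown procedures, completeness through exact specifications goes back to Cook [10] and Gorelick [15]. Case 3 of Theorem 2 adapts that classical argument. Hyper Hoare Logic [11] is complete for hyperproperties of given programs. Nagasamudram, Banerjee and Naumann [22] prove alignment completeness and propose entailment completeness, that is, completeness for consequences of assumed specifications, as a further goal. Theorem 2 is a result of this kind for recursive programs and assumptions on procedure calls.

D'Osualdo, Farzan and Dreyer [12] show that lockstep rules can fail to combine relational hypotheses, and give a logic with nested weakest preconditions. Its assertions can refer to the unknown code itself. Our lower bounds do not apply to such assertions, or to methods that add library calls or rewrite programs.

The ghosts in Theorem 2 are history variables and, for diverging calls, prophecy variables, in the tradition of [1]. Invariants that link a bounded number of threads raise a related question about arity [18]. We know of no earlier classification of the arity and ghost state needed for relational contracts.

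*Proof Complexity.* Lemma 3 is modeled on the extendible families that characterize resolution width [2]. The matching argument in Theorem 4 is the standard one for the pigeonhole principle; we combine it with Gallai's theorem to remove the ghosts. The circuit construction in Theorem 5 follows the interpolation method of Razborov [23] and Krajíček [19], and the circuit lower bound is that of [8].

## 8 Conclusion

We have extended the soundness theorem of [7] to unknown libraries and to properties involving termination. For finite and full ghost domains, we have determined when the extended VCGen is complete. Once library contracts link two or more calls, completeness requires either contracts of unbounded arity, or infinitely many ghost values together with the arity of the library.

The universal annotations are not designed for automated solvers. It remains to find useful classes of clients for which decidable contracts suffice, and to mechanize the proofs. The classification also leaves open infinite ghost domains that are smaller than the set of states.
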